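# Weighted Sums Suffice for Multi-Objective Optimization under Stationary Gaussian Process Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest way to trade off several objectives is to maximize weighted sums of them. Multi-objective Bayesian optimization largely avoids this method because it misses the non-convex parts of a Pareto frontier. We show that this obstacle disappears on large, regular design spaces when the objectives are independent Gaussian processes with stationary kernels. The kernels may be arbitrary and different from each other. With high probability the frontier is close to the boundary of a deterministic convex body, which remains convex even when every objective is squared. For $n$ objectives, a fixed list of $O(\epsilon^{-(n-1)})$ weighted sums, each maximized only approximately, matches every design in every objective up to a factor $1-\epsilon$. This count is optimal. The proof rests on a new Gaussian inequality: the expected maximum of a stationary process on a finite group is concave in its kernel. More generally, the squared Wasserstein distance from any distribution to $N(0,\Sigma)$ is convex in $\Sigma$.

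## 1. Introduction

An engineer tuning a compiler for both speed and memory wants to see all the best compromises, although each benchmark run is costly. A natural plan is to choose a few weightings of the two goals and give each weighted sum to a single-objective optimizer. Gaussian process (GP) models suit this plan, since a weighted sum of GPs is again a GP.

The plan has two classical defects (Das & Dennis, 1997). It finds only designs on the convex hull of the frontier. Moreover, even on a convex frontier, a small change of weights can skip a large piece. Zuluaga et al. (2013) cite the first defect as their reason to avoid scalarization in their Pareto Active Learning (PAL) algorithm.

Both objections concern arbitrary functions. PAL, like many of its successors, assumes that the objectives are independent draws from GP priors, and it is run with stationary kernels. In this paper we ask which frontiers such priors actually produce. We prove that on large, regular design spaces they produce neither defect. In this regime, learning the Pareto frontier reduces to single-objective GP optimization.

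### 1.1. Related Work

**Pareto active learning.** PAL and its descendants (Zuluaga et al., 2016; Nika et al., 2020; Korkmaz et al., 2024) classify designs using confidence regions. They bound the sampling cost through the information gain of Srinivas et al. (2010). These analyses say nothing about the shape of the frontier.

**Scalarization.** Methods that target the whole frontier use nonlinear scalarizations (Knowles, 2006; Golovin & Zhang, 2020; Zhang, 2024), under which the scalarized objective is no longer Gaussian. For general maximization problems, weighted sums give no approximation guarantee in all objectives at once (Bazgan et al., 2022).

**Convexity in special models.** Additive objectives have nearly convex frontiers by the Shapley–Folkman lemma (Starr, 1969). If all objectives share one kernel, the convex hull of their values is nearly a ball (V. Milman, 1971). For mixed $p$-spin models, Auffinger & Chen (2016) deduce from the Parisi formula that the limiting free energy is concave in the squared inverse temperature. We need no additivity, common kernel or limit formula.

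**Gaussian inequalities.** The entropy characterization of stationary suprema (Fernique, 1975; Marcus & Pisier, 1981) gives concavity in the kernel up to a universal factor. Such a factor leaves the curvature of the frontier uncontrolled. Liu (2025) and van Handel (2025) relate stationary processes to the fixed-marginal functional that we use, and van Handel's comparison theorem implies our Corollary 3(iii) up to a universal factor. In both statements we obtain the factor one.

Our Lemma 7 was suggested by the stability of flat Gaussian partitions with equal surface tensions, proved by E. Milman & Xu (2025) following E. Milman & Neeman (2022). Our proof uses Hörmander's (1965) $L^2$ method. Pairing a Bochner identity with a hyperbolic quadratic form is also the idea behind Shenfeld & van Handel (2019).

### 1.2. Main Contributions

- We prove that a kernel-independent list of weighted sums, of optimal size, recovers the Pareto frontier and its hypervolume (Theorem 1).
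- We prove an exact concavity theorem for Gaussian vectors in every dimension (Theorem 2).
- We give explicit rates for squared exponential kernels, and show that some regularity of the design space is necessary.

## 2. Background and Problem Statement

We maximize $\mathbf f=(f_1,\dots,f_n)$, $n\ge2$, over a finite design space $E$. We write $\preceq$ for the coordinatewise order and $z_+$ for the coordinatewise positive part. The notation $\lambda\succ0$ means that all coordinates are positive.

**Gaussian processes.** The set $E$ lies in a group. The $f_i$ are independent centered GPs on that group with *stationary* kernels, meaning $k_i(ux,ux')=k_i(x,x')$. We measure the regularity of $E$ by its doubling constant
$$\kappa=|EE^{-1}|/|E|.$$
A rectangular grid in $\mathbb R^d$ has $\kappa\le2^d$, and a finite group has $\kappa=1$. An important example is the space $\{0,1\}^d$ of binary flags under addition modulo 2. Squared exponential and Matérn kernels with one length scale per flag are stationary on it.

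**Normalization.** We assume that no objective is almost surely constant on $E$, and rescale so that $\mathbb E\max_Ef_i=1$. Let $s\le1/2$ bound the standard deviations of the rescaled values $f_i(x)$. Thus $s$ is small when the best design lies many standard deviations above a typical one. For $\delta\in(0,1)$, set
$$\rho=C_0\,s\sqrt{n\log(n/s)+\log(\kappa/\delta)},\tag{1}$$
where $C_0$ is a sufficiently large universal constant.

**Prediction quality.** Following Papadimitriou & Yannakakis (2000), we call $\hat P\subseteq E$ an *$\epsilon$-cover* if for every $x\in E$ there is $\hat x\in\hat P$ with
$$\mathbf f(\hat x)\succeq(1-\epsilon)\,\mathbf f(x)_+ .$$
Fix a reference point $r\preceq0$. The hypervolume $V(S)$ is the volume of $\bigcup_{x\in S}\{y:r\preceq y\preceq\mathbf f(x)\}$. Let $P$ be the Pareto set. Shrinking the region of $P$ towards $r$ by the factor $1-\epsilon$ puts it inside the region of any $\epsilon$-cover. Hence the hypervolume error of an $\epsilon$-cover satisfies
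$$\eta=V(P)-V(\hat P)\le n\epsilon\,V(P).\tag{2}$$
We write $D$ for the region of $P$ when $r=0$.

**Problem statement.** We want a small $\epsilon$-cover, obtained solely by maximizing weighted sums.

## 3. Weighted-Sum Algorithm

**Modeling.** For $\lambda\in\mathbb R^n$, the function $\langle\lambda,\mathbf f\rangle$ is a stationary GP with kernel $k_\lambda=\sum_i\lambda_i^2k_i$.

**Weights.** We use weights whose square roots lie on a grid:
$$\Lambda_m=\{(j_1^2,\dots,j_n^2)/m^2:\ j_i\in\{1,\dots,m\},\ \max_ij_i=m\}.$$
There are at most $nm^{n-1}$ of them.

**Sampling and stopping.** Both are left to a single-objective optimizer. We require only that its answer $x_\lambda$ be *$\tau$-optimal*:
$$\langle\lambda,\mathbf f(x_\lambda)\rangle\ge\max_{x\in E}\langle\lambda,\mathbf f(x)\rangle-\tau\|\lambda\|_1 .$$

> **Algorithm 1**
>
> **Input:** design space $E$; normalized priors; accuracy $\epsilon$; tolerance $\tau$.
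>
> 1. Set $m=\lceil12n^{5/4}/\epsilon\rceil$.
> 2. For each $\lambda\in\Lambda_m$, find a $\tau$-optimal design $x_\lambda$.
>
> **Output:** $\hat P=\{x_\lambda:\lambda\in\Lambda_m\}$.

## 4. Theoretical Analysis

The analysis is built on a balanced version of the expected maximum. For a distribution $p$ on a finite set and a covariance matrix $\Sigma$ indexed by that set, let
$$\Phi_p(\Sigma)=\sup\{\mathbb E Z_I:\ Z\sim N(0,\Sigma),\ I\sim p\},$$
where the supremum is over all couplings. Taking $p$ uniform on $E$, define
$$h(\lambda)=\Phi_p(k_\lambda),\qquad K=\{z\succeq0:\ \langle\lambda,z\rangle\le h(\lambda)\text{ for all }\lambda\succeq0\}.$$
The set $K$ is convex and deterministic. Our main result follows.

**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$, and assume one of the following:*

*(a) $\max\{\rho,\tau\}\le\epsilon^2/(50n^{3/2})$;*

*(b) $E$ is a group, $\tau=0$, and $\rho\le\epsilon/(12\sqrt n)$.*

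*Then, with probability at least $1-\delta$, every possible output of Algorithm 1 is an $\epsilon$-cover, its hypervolume error is at most $n\epsilon V(P)$, and*
$$(1-\epsilon)K\subseteq D\subseteq(1+\epsilon)K.$$
*Moreover, the set $\{(z_1^2,\dots,z_n^2):z\in K\}$ is convex.*

The kernels enter the hypotheses only through $s$. The sampling cost is that of $nm^{n-1}$ single-objective problems, and this number depends on neither $|E|$ nor the input dimension.

The proof has two parts. Section 4.1 shows that $\Phi_p$ is concave, and Section 4.2 turns this into curvature of the frontier. Section 4.3 then treats the squared exponential kernel. Complete proofs are in Appendix A.

### 4.1. Concavity in the Covariance

**Theorem 2.** *For every distribution $p$ on a finite set, $\Phi_p$ is concave on the positive semidefinite matrices.*

Fixing the law of $I$ is essential. Consider the maximum over two equally large families of independent variables, with variances $t_1$ and $t_2$. Its expectation is asymptotically proportional to $\max\{\sqrt{t_1},\sqrt{t_2}\}$, which is not concave.

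To prove Theorem 2, we bound the second derivative of $\Phi_p$ by a Poincaré inequality on the walls between the cells of an optimal coupling (Lemma 7). That inequality comes from a Bochner identity in which all third derivatives of the transport potential cancel (Lemma 5).

**Corollary 3.**

*(i) On a finite group, the expected maximum of a centered stationary GP is a concave function of its kernel.*

*(ii) For every distribution $\nu$ on $\mathbb R^d$ with finite second moment, the squared Wasserstein distance $W_2^2(\nu,N(0,\Sigma))$ is convex in $\Sigma$.*

*(iii) Let finitely many vectors $X_j\sim N(0,\Sigma_j)$ have an arbitrary joint law. Let $\theta_j\ge0$ sum to one, and let $X\sim N(0,\sum_j\theta_j\Sigma_j)$. Then $\mathbb E\psi(\sum_j\theta_jX_j)\le\mathbb E\psi(X)$ for every convex $\psi:\mathbb R^d\to\mathbb R$.*

### 4.2. Reduction in Hypervolume Error

The function $h$ is convex in $\lambda$. By Theorem 2 it is also concave in $(\lambda_1^2,\dots,\lambda_n^2)$. Together these facts show that $y=\nabla h(\lambda)$ exists for $\lambda\succ0$ and that
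$$\sum_i\frac{\lambda_i}{y_i}(z_i-y_i)^2\le2\big(h(\lambda)-\langle\lambda,z\rangle\big)\qquad\text{for all }z\in K\tag{3}$$
(Lemma 10). So a point that nearly maximizes a weighted sum is near $y$, and the frontier has no flat piece for the weights to skip.

Stationarity is used to show that $h(\lambda)$ is close to the actual maximum of $\langle\lambda,\mathbf f\rangle$ (Lemmas 8 and 9). Given any target in $K$, Lemma 11 then finds a weight whose near-maximizers all approximately dominate it.

### 4.3. Explicit Bounds for the Squared Exponential Kernel

**Corollary 4.** *Fix $n$ and $\delta$. Before normalization, let $k_i(x,x')=\exp(-\sum_j(x_j-x_j')^2/l_{ij}^2)$.*

*(i) Let $E=\{0,1\}^d$, and suppose each objective has at least $d_0$ flags with $l_{ij}^2\le d_0$. As $d_0\to\infty$, Theorem 1(b) applies with $\epsilon=O(\sqrt{\log d_0/d_0})$.*

*(ii) Let $E=\{1,\dots,L\}^d$, and suppose all $l_{ij}\le l$ for an integer $l$. For every fixed $\epsilon$, the condition on $\rho$ in Theorem 1(a) holds once $L/l$ exceeds a constant independent of $d$.*

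## 5. Implementation Details

**Parameterization.** The scales $\mathbb E\max_Ef_i$ depend only on the priors, so they can be estimated without evaluating any design. The weights require no other knowledge of the kernels.

**Noise and shared evaluations.** Theorem 1(a) holds for all $\tau$-optimal answers simultaneously. The runs may therefore use noisy observations and share data. If each run fails with probability at most $\delta'$, the total failure probability is at most $\delta+nm^{n-1}\delta'$.

**Model error.** The proof of part (a) uses the realized objectives only through the event in Lemma 9. It therefore also applies to objectives within sup-distance $\zeta$ of $\mathbf f$, with $\rho+\zeta$ in place of $\rho$.

## 6. Examples

We report no experiments. Two examples show the limits of Theorem 1.

**A shared kernel.** Let $E$ be a group and let all kernels be equal. Then $h(\lambda)=\|\lambda\|_2$, and $K$ is the positive part of the unit ball. The squares in Theorem 1 therefore cannot be replaced by a higher power.

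Suppose $z\in(1+\epsilon)K$ dominates $(1-\epsilon)^2u$, where $u$ is a unit vector with all $u_i\ge1/(2\sqrt n)$. Taking the inner product with $u$ gives $\|z-(1-\epsilon)^2u\|_1\le6\sqrt n\,\epsilon$. So one design serves only a patch of the sphere of diameter $O(\epsilon)$. On the event of Theorem 1, every $\epsilon$-cover thus has $\Omega(\epsilon^{-(n-1)})$ designs, and for fixed $n$ the size of $\Lambda_m$ has the optimal order.

**An irregular design space.** On $\mathbb Z^2$, let $f_1$ be white noise in the first coordinate and $f_2$ white noise in the second. Both are stationary. Let $E$ consist of the two arms $\{(j,0),(0,j):1\le j\le L^9\}$ and the square $\{1,\dots,L\}^2$.

As $L\to\infty$, the normalized optima of these three pieces converge in probability to $(1,0)$, $(0,1)$ and $(1/3,1/3)$. With probability tending to one, every weighted sum is maximized on an arm. With $r=0$, the hypervolume of all these maximizers tends to $0$, while $V(P)\to1/9$. Since $s\to0$, the dependence on $\kappa$ in (1) cannot be removed.

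## 7. Conclusions

Independent stationary GP priors strongly constrain the shape of the Pareto frontier. On large, regular design spaces the frontier is nearly convex and curved, so a fixed family of single-objective problems recovers it.

The guarantee concerns the regime of small $\rho$, and we have not optimized its constants. It does not cover small design spaces, correlated objectives, or accuracies far below one prior standard deviation. For small spaces and fine accuracies, direct methods such as PAL remain appropriate. Theorem 2 and Corollary 3 are exact and carry no such restriction.

## References

- Ambrosio, L., Fusco, N., and Pallara, D. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford, 2000.
- Auffinger, A. and Chen, W.-K. The Legendre structure of the Parisi formula. *Comm. Math. Phys.*, 2016.
- Bazgan, C., Ruzika, S., Thielen, C., and Vanderpooten, D. The power of the weighted sum scalarization for approximating multiobjective optimization problems. *Theory Comput. Syst.*, 2022.
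- Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford, 2013.
- Brascamp, H. and Lieb, E. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- Das, I. and Dennis, J. A closer look at drawbacks of minimizing weighted sums of objectives for Pareto set generation in multicriteria optimization problems. *Structural Optimization*, 1997.
- Fernique, X. Régularité des trajectoires des fonctions aléatoires gaussiennes. *Lecture Notes in Math.* 480, 1975.
- Friedrichs, K. The identity of weak and strong extensions of differential operators. *Trans. AMS*, 1944.
- Golovin, D. and Zhang, Q. Random hypervolume scalarizations for provable multi-objective black box optimization. arXiv:2006.04655, 2020.
- Hörmander, L. $L^2$ estimates and existence theorems for the $\bar\partial$ operator. *Acta Math.*, 1965.
- Knowles, J. ParEGO: a hybrid algorithm with on-line landscape approximation for expensive multiobjective optimization problems. *IEEE Trans. Evol. Comput.*, 2006.
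- Korkmaz, İ. O., Yıldırım, Y. C., Ararat, Ç., and Tekin, C. Vector optimization with Gaussian process bandits. arXiv:2412.02484, 2024.
- Liu, J. Simple and sharp generalization bounds via lifting. Preprint, 2025.
- Marcus, M. and Pisier, G. *Random Fourier Series with Applications to Harmonic Analysis*. Princeton, 1981.
- Milman, E. and Neeman, J. The Gaussian double-bubble and multi-bubble conjectures. *Ann. of Math.*, 2022.
- Milman, E. and Xu, B. Standard bubbles (and other Möbius-flat partitions) on model spaces are stable. Preprint, 2025.
- Milman, V. A new proof of A. Dvoretzky's theorem on cross-sections of convex bodies. *Funct. Anal. Appl.*, 1971.
- Nika, A., Elahi, S., Ararat, Ç., and Tekin, C. Beyond grids: multi-objective Bayesian optimization with adaptive discretization. arXiv:2006.14061, 2020.
- Papadimitriou, C. and Yannakakis, M. On the approximability of trade-offs and optimal access of web sources. *FOCS*, 2000.
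- Shenfeld, Y. and van Handel, R. Mixed volumes and the Bochner method. *Proc. AMS*, 2019.
- Srinivas, N., Krause, A., Kakade, S., and Seeger, M. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.
- Starr, R. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 1969.
- van Handel, R. On the subgaussian comparison theorem. Preprint, 2025.
- Villani, C. *Topics in Optimal Transportation*. AMS, 2003.
- Zhang, Q. Optimal scalarizations for sublinear hypervolume regret. *NeurIPS*, 2024.
- Zuluaga, M., Krause, A., Sergent, G., and Püschel, M. Active learning for multi-objective optimization. *ICML*, 2013.
- Zuluaga, M., Krause, A., and Püschel, M. ε-PAL: an active learning approach to the multi-objective optimization problem. *JMLR*, 2016.

## A. Proofs

We use five standard facts.

**(F1)** Kantorovich duality (Villani, 2003) gives
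$$\Phi_p(\Sigma)=\inf_w\big\{\mathbb E\max_x(Z_x-w_x)+\langle p,w\rangle\big\}.$$
If $p\succ0$, the infimum is attained, because the expression is unchanged by adding a constant to $w$ and is at least $\langle p,w\rangle-\min_xw_x$.

**(F2)** Let $\mathcal D$ be a first-order differential operator with smooth coefficients. If $M\in L^2$ has compact support and $\mathcal DM\in L^2$, then its mollifications satisfy $\mathcal DM_t\to\mathcal DM$ in $L^2$ (Friedrichs, 1944).

**(F3)** A curl-free, locally finite vector measure on $\mathbb R^N$ is the distributional gradient of a locally integrable function. This follows from mollification, the Poincaré inequality and compactness in $BV$ (Ambrosio et al., 2000).

**(F4)** A maximum of jointly Gaussian variables with variances at most $s^2$ exceeds its mean by $t$ with probability at most $e^{-t^2/2s^2}$. The same bound holds for the lower tail (Boucheron et al., 2013).

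**(F5)** A Gaussian with identity covariance, conditioned on a convex set of positive measure, has variance at most one in every direction (Brascamp & Lieb, 1976).

### A.1. Proof of Theorem 2

Let $\gamma$ denote the standard Gaussian measure on $\mathbb R^N$, and also its density. The variable is $g$. The adjoints $\partial_j^*=g_j-\partial_j$ of the partial derivatives commute with each other. They satisfy $\partial_l\partial_j^*=\partial_j^*\partial_l+\mathbb 1_{j=l}$. Hence smooth, compactly supported vector fields $a,b$ satisfy
$$\int\Big(\sum_j\partial_j^*a_j\Big)\Big(\sum_l\partial_l^*b_l\Big)d\gamma=\int\Big(\langle a,b\rangle+\sum_{j,l}\partial_la_j\,\partial_jb_l\Big)d\gamma.\tag{4}$$
For a matrix field $M$, put $(\partial^*M)_i=\sum_j\partial_j^*M_{ij}$. Matrices and tensors carry the entrywise inner product. Let $\mathcal A$ be the space of smooth, compactly supported, antisymmetric matrix fields.

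**Lemma 5.** *Let $H$ be the Hessian of a smooth function, with all eigenvalues at least $\beta>0$. Let $(\mathcal CM)_{rjl}$ be the signed sum of $\partial_l(HM)_{rj}$ over the six permutations of $r,j,l$. For $M\in\mathcal A$ and $v=\partial^*M$, we have $\partial^*(HM)=Hv$ and*
$$\int\langle HM,M\rangle\,d\gamma\le\int\langle Hv,v\rangle\,d\gamma+\frac1\beta\int|\mathcal CM|^2d\gamma.\tag{5}$$

*Proof.* The array $\partial_jH_{ri}$ is symmetric in all three indices, so $\sum_{i,j}\partial_jH_{ri}M_{ij}=0$. This gives $\partial^*(HM)=Hv$.

Apply (4) to the $r$th rows of $HM$ and $M$, and sum over $r$. The terms containing derivatives of $H$ vanish, since $\sum_{r,l}\partial_lH_{ri}\,\partial_jM_{rl}=0$. We obtain
$$\int\langle Hv,v\rangle\,d\gamma=\int\big(\langle HM,M\rangle+R\big)d\gamma,\qquad R=\sum_{r,i,j,l}H_{ri}\,\partial_lM_{ij}\,\partial_jM_{rl}.$$
By the same symmetry, the derivatives of $H$ cancel in $\mathcal CM$.

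It remains to show that $R\ge-|\mathcal CM|^2/\beta$ at each point. Both sides are invariant under a fixed orthogonal change of coordinates. We may therefore assume $H=\operatorname{diag}(\alpha_i)$ at the point, so that
$$R=\sum_{i,j,l}\alpha_i\,\partial_lM_{ij}\,\partial_jM_{il}.$$
Terms with $j=i$ or $l=i$ vanish, and terms with $j=l$ are nonnegative. Group the remaining terms by the set $\{i,j,l\}$.

Consider the set $\{1,2,3\}$, and put $\xi_1=\partial_1M_{23}$, $\xi_2=\partial_2M_{31}$, $\xi_3=\partial_3M_{12}$. Its six terms sum to $-2q(\xi)$, where
$$q(\xi)=\alpha_1\xi_2\xi_3+\alpha_2\xi_3\xi_1+\alpha_3\xi_1\xi_2 .$$
We also have
$$(\mathcal CM)_{123}=(\alpha_2+\alpha_3)\xi_1+(\alpha_3+\alpha_1)\xi_2+(\alpha_1+\alpha_2)\xi_3 .$$
Consequently,
$$q(\xi+t\mathbf 1)=(\alpha_1+\alpha_2+\alpha_3)t^2+(\mathcal CM)_{123}\,t+q(\xi).$$
When $-t$ is the median of the $\xi_i$, two of the three products in $q(\xi+t\mathbf 1)$ vanish and the third is nonpositive. So this quadratic has a real root. Its discriminant is then nonnegative, which gives $q(\xi)\le(\mathcal CM)_{123}^2/(12\beta)$. Summing over all triples proves the claim. ∎

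For a Lipschitz convex function $\psi$, the distributional Hessian $H$ is a positive semidefinite matrix measure. Below, integrals involving $H$ and $d\gamma$ are taken against this measure, weighted by the Gaussian density.

**Lemma 6.** *Let $\psi$ be Lipschitz and convex, with Hessian $H$. For every constant matrix $A$ and every $v=\partial^*M_0$ with $M_0\in\mathcal A$,*
$$\Big(\int\langle Hv,Ag\rangle\,d\gamma\Big)^2\le\int\langle Hv,v\rangle\,d\gamma\ \int\langle HA,A\rangle\,d\gamma .$$

*Proof.* Each integral pairs $\psi$ with a Schwartz function. It therefore suffices to treat a mollification of $\psi$ plus $\beta|g|^2/2$, and then pass to the limit. So we may assume that $H$ is smooth and bounded, with eigenvalues at least $\beta$.

Give the antisymmetric fields in $L^2(\gamma)$ the equivalent norm $\|M\|_H^2=\int\langle HM,M\rangle d\gamma$. Let $\mathcal N$ consist of the fields $\sum_l\partial_l^*B_{ijl}$, where $B$ is a smooth, compactly supported, totally antisymmetric tensor. Then $\mathcal N\subseteq\mathcal A$. Also $\partial^*$ vanishes on $\mathcal N$, because the $\partial_j^*$ commute.

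Let $M$ be the element of least norm in the closure of $M_0+\mathcal N$. Then $\partial^*M=v$ in the sense of distributions. Orthogonality of $M$ to $\mathcal N$ says that
$$\int\sum_{r,j,l}(HM)_{rj}\,\partial_l(\gamma B_{rjl})\,dg=0\qquad\text{for all }B.$$
In other words, $\mathcal CM=0$.

Take smooth compactly supported cutoffs $\chi_k\uparrow1$ with $|\nabla\chi_k|\le1/k$. Since $H$ is bounded, we have in $L^2(\gamma)$
$$\chi_kM\to M,\qquad\partial^*(\chi_kM)\to v,\qquad\mathcal C(\chi_kM)\to0 .$$
By (F2), inequality (5) extends to each $\chi_kM$. In the limit,
$$\|M\|_H^2\le\int\langle Hv,v\rangle\,d\gamma .$$

For $M'\in M_0+\mathcal N$, Lemma 5 gives $Hv=\partial^*(HM')$. Integration by parts then yields
$$\int\langle Hv,Ag\rangle\,d\gamma=\int\langle HM',A\rangle\,d\gamma .$$
This identity passes to the limit $M$, and the Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma 7.** *Let $a_1,\dots,a_N$ be a basis of $\mathbb R^N$, and let $H$ be the Hessian of $\psi(g)=\max_x(\langle a_x,g\rangle-w_x)$. For every matrix $A$ there is $c\in\mathbb R^N$ with*
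$$\int\langle H(Ag-c),Ag-c\rangle\,d\gamma\le\int\langle HA,A\rangle\,d\gamma .$$

*Proof.* Work in the Hilbert space of vector fields with squared norm $\int\langle Hb,b\rangle d\gamma$, modulo null fields. Decompose $Ag=b_1+b_2$, with $b_1$ in the closure of $\partial^*\mathcal A$ and $b_2$ orthogonal to it. By Lemma 6, the squared norm of $b_1$ is at most $\int\langle HA,A\rangle d\gamma$. It remains to show that $b_2$ equals a constant in this space.

The vector measure $Hb_2$ is locally finite by Cauchy–Schwarz. Since $\gamma\,(\partial^*M)_i=-\sum_j\partial_j(\gamma M_{ij})$, orthogonality says exactly that $Hb_2$ is curl-free. By (F3), $Hb_2=\nabla u$ for a locally integrable $u$.

The measure $H$ vanishes on the open convex cell where index $x$ is the unique maximizer. So $u$ equals a constant $u_x$ on that cell. Choose $c$ with $\langle a_x,c\rangle=u_x$ for all $x$. The cells cover almost all of $\mathbb R^N$, so $u=\langle\nabla\psi,c\rangle$ almost everywhere. Thus $Hb_2=\nabla u=Hc$, as required. ∎

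*Proof of Theorem 2.* Discard the indices with $p_x=0$, and let $N$ indices remain. Writing $Z=\Sigma^{1/2}g$ in (F1) shows that $\Phi_p$ is continuous. It therefore suffices to prove concavity along lines $\Sigma+t\Delta$ inside the positive definite cone.

Write $\Sigma=UU^\top$, where $U$ is square with rows $a_x$, and put $A=U^{-1}\Delta U^{-\top}$. Let $w$ be optimal in (F1) at $\Sigma$, and take $\psi$ and $c$ from Lemma 7. Using $w+tUc/2$ in (F1) gives, for small $t$,
$$\Phi_p(\Sigma+t\Delta)\le J(t):=\mathbb E\,\psi\big((I+tA)^{1/2}g-tc/2\big)+\langle p,\,w+tUc/2\rangle,$$
with equality at $t=0$.

The function $J$ is smooth, since it integrates $\psi$ against a smoothly varying Gaussian density. We claim that
$$4J''(0)=\int\langle H(Ag-c),Ag-c\rangle\,d\gamma-\int\langle HA,A\rangle\,d\gamma .$$
For mollified $\psi$, this follows from the expansion $(I+tA)^{1/2}=I+tA/2-t^2A^2/8+O(t^3)$ and the identity $\mathbb E\langle\nabla\psi,A^2g\rangle=\mathbb E\langle HA,A\rangle$. Both sides pair $\psi$ with Schwartz functions, so the formula passes to the limit. Lemma 7 now gives $J''(0)\le0$.

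Thus, at every point of a segment, $\Phi_p$ is touched from above by a smooth function with nonpositive second derivative. Suppose that $\Phi_p$ fell below a chord over $[t_0,t_1]$. Subtract the chord and add a small positive multiple of $(t-t_0)(t_1-t)$. The result has an interior minimum. The touching function at that point, modified in the same way, has a local minimum there and a negative second derivative. This is a contradiction. ∎

*Proof of Corollary 3.* (i) By stationarity, a maximizer with ties broken uniformly at random is uniform on the group. So the expected maximum equals $\Phi_p$ with $p$ uniform.

(ii) Suppose $\nu$ puts masses $p_x$ on the rows $a_x$ of a matrix $U$. Then
$$W_2^2(\nu,N(0,\Sigma))=\sum_xp_x|a_x|^2+\operatorname{tr}\Sigma-2\Phi_p(U\Sigma U^\top),$$
which is convex in $\Sigma$. Finitely supported distributions are dense for $W_2$.

(iii) By monotone convergence, we may take $\psi=\max_x(\langle a_x,\cdot\rangle-w_x)$ with finitely many terms. Let $U$ have rows $a_x$. Let $I$ be a maximizing index at $\sum_j\theta_jX_j$, and let $p$ be its law. Then
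$$\mathbb E\psi\Big(\sum_j\theta_jX_j\Big)=\sum_j\theta_j\mathbb E\langle a_I,X_j\rangle-\langle p,w\rangle\le\sum_j\theta_j\Phi_p(U\Sigma_jU^\top)-\langle p,w\rangle .$$
By Theorem 2 and (F1), the right side is at most $\mathbb E\psi(X)$. ∎

### A.2. Proof of Theorem 1

From now on $p$ is uniform on $E$. Both hypotheses of Theorem 1 imply $\rho\le1/2$. Write $F(\mu)=\max_E\langle\mu,\mathbf f\rangle$.

Any coupling of $I$ with $\langle\mu,\mathbf f\rangle$ extends to a coupling with $\mathbf f$. Hence $h(\mu)=\sup\langle\mu,\mathbb E\mathbf f(I)\rangle$, where the supremum is over couplings of $\mathbf f$ with a uniform $I$. So $h$ is convex and positively homogeneous, and $h(\mu)\le\|\mu\|_1$. It is even in each coordinate, and therefore nondecreasing on $\mathbb R^n_+$.

**Lemma 8.** *Let $Z$ be a centered stationary GP with kernel $k$ and variance at most $s^2$. Put $W=\mathbb E\max_EZ$. Then*
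$$W-2s-s\sqrt{2\log(2e\kappa)}\le\Phi_p(k)\le W .$$

*Proof.* The upper bound is immediate. Let $S\subseteq E$ be nonempty. If $Z(x)\ge t$ for some $x\in E$, then $\max_{uS}Z\ge t$ for each of the $|S|$ elements $u\in xS^{-1}\subseteq EE^{-1}$. Taking expectations and using stationarity,
$$|EE^{-1}|\,\Pr\{\max_SZ\ge t\}\ge|S|\,\Pr\{\max_EZ\ge t\}.$$
For $t=W-2s$, the last probability is at least $1/2$ by (F4). Applying (F4) to $\max_SZ$ now gives
$$\mathbb E\max_SZ\ge W-2s-s\sqrt{2\log(2\kappa|E|/|S|)} .$$

Given $w$, number the $N=|E|$ designs so that $w_1\le\dots\le w_N$. Let $S_j$ consist of the first $j$ designs. Then
$$\mathbb E\max_x(Z_x-w_x)+w_j\ge\mathbb E\max_{S_j}Z .$$
Average over $j$. The claim follows from (F1), the concavity of the square root, and $\frac1N\sum_j\log(N/j)\le1$. ∎

**Lemma 9.** *With probability at least $1-\delta/2$,*
$$|F(\mu)-h(\mu)|\le\rho\|\mu\|_1\qquad\text{for all }\mu\succeq0 .$$

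*Proof.* By homogeneity, it suffices to consider the probability simplex. It has an $\ell_1$-net of radius $s$ with at most $(3/s)^n$ points. Add the $2n$ vectors $\pm e_i$ to the net. By (F4), with probability at least $1-\delta/2$ we have $|F-\mathbb EF|\le t$ at all these points, where
$$t=s\sqrt{2\log\big(4((3/s)^n+2n)/\delta\big)} .$$
In particular, all $|f_i(x)|\le1+t$. So $F$ is $(1+t)$-Lipschitz in $\ell_1$, while $h$ is $1$-Lipschitz. With Lemma 8, on the whole simplex,
$$|F-h|\le t+s(2+t)+2s+s\sqrt{2\log(2e\kappa)}\le\rho .\qquad∎$$

**Lemma 10.** *For $\mu\succeq0$ we have $h(\mu)\ge\|\mu\|_1/(2\sqrt n)$. For $\lambda\succ0$, the gradient $y=y(\lambda)=\nabla h(\lambda)$ exists, lies in $K$, and satisfies $0<y_i\le1$, $\langle\lambda,y\rangle=h(\lambda)$, and (3). The coordinatewise squares of the points of $K$ form a convex set.*

*Proof.* By Theorem 2, the function $\varphi(t)=\Phi_p(\sum_it_ik_i)$ is concave on $\mathbb R_+^n$. By Lemma 8, $\varphi(e_i)\ge1-\rho\ge1/2$. Hence
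$$h(\mu)=\|\mu\|_2\,\varphi\big((\mu_i^2/\|\mu\|_2^2)_i\big)\ge\|\mu\|_2/2\ge\|\mu\|_1/(2\sqrt n).$$

Write a supergradient of $\varphi$ at $(\lambda_i^2)_i$ as $(y_i/2\lambda_i)_i$. Then, for all $\mu$,
$$h(\mu)\le h(\lambda)+\sum_i\frac{y_i}{2\lambda_i}(\mu_i^2-\lambda_i^2).\tag{6}$$
The convex function $h$ is thus touched from above at $\lambda$ by a smooth function with gradient $y$. So $h$ is differentiable there, with gradient $y$. Convexity and homogeneity give $\langle\lambda,y\rangle=h(\lambda)$ and $\langle\mu,y\rangle\le h(\mu)$ for all $\mu$. In particular $y_i\le1$. Letting $\mu_i\to\infty$ in (6) shows that $y_i>0$. Hence $y\in K$.

For $z\in K$, take $\mu_i=\lambda_iz_i/y_i$ and combine $\langle\mu,z\rangle\le h(\mu)$ with (6). This gives
$$\sum_i\lambda_iz_i^2/y_i\le h(\lambda).\tag{7}$$
Expanding the squares in (3) shows that (3) is equivalent to (7).

Conversely, suppose $z\succeq0$ satisfies (7) for all $\lambda\succ0$. Cauchy–Schwarz gives $\langle\lambda,z\rangle\le h(\lambda)$, so $z\in K$ by continuity. Thus $K$ is cut out of the positive orthant by inequalities that are linear in the $z_i^2$. ∎

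**Lemma 11.** *Let $\theta\ge0$. For each $\lambda\in\Lambda_m$, let $z_\lambda\in K$ satisfy $\langle\lambda,z_\lambda\rangle\ge h(\lambda)-\theta\|\lambda\|_1$. Put*
$$\omega=2\theta+\frac{8n}{m^2},\qquad\nu_0=\frac{\epsilon}{4\sqrt n}-\frac{n\omega}{\epsilon}.$$
*If $\nu_0>0$, then for every $u\in K$ some $z_\lambda$ satisfies $z_\lambda\succeq(1-\epsilon)u+\nu_0\mathbf 1$.*

*Proof.* Let $\mu$ minimize
$$(1-\epsilon/2)h(\mu)-(1-\epsilon)\langle\mu,u\rangle-\frac\omega\epsilon\sum_i\log\mu_i$$
over the open probability simplex. The logarithms ensure that a minimizer exists. With $y=y(\mu)$, the Lagrange condition is
$$(1-\epsilon/2)y_i-(1-\epsilon)u_i-\frac{\omega}{\epsilon\mu_i}=\nu\qquad\text{for all }i.\tag{8}$$
Multiplying by $\mu_i$ and summing gives $\nu\ge\epsilon h(\mu)/2-n\omega/\epsilon\ge\nu_0$. Since $\nu>0$ and $y_i\le1$, (8) also gives $\mu_i\ge\omega/\epsilon\ge1/m^2$.

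Put $\bar\mu=\mu/\|\mu\|_\infty$ and $\lambda_i=\lfloor m\sqrt{\bar\mu_i}\rfloor^2/m^2$. Then $\lambda\in\Lambda_m$ and $0\le\bar\mu_i-\lambda_i\le2\sqrt{\bar\mu_i}/m$. By homogeneity, $y(\bar\mu)=y$.

Let $z=z_\lambda$ and $\Gamma=\langle\bar\mu,y-z\rangle$. By (3) and $y_i\le1$, we have $\sum_i\bar\mu_i(y_i-z_i)^2\le2\Gamma$. Therefore
$$\Gamma=\langle\lambda,y-z\rangle+\langle\bar\mu-\lambda,y-z\rangle\le\theta\|\bar\mu\|_1+\frac{2\sqrt n}{m}\sqrt{2\Gamma}\le\theta\|\bar\mu\|_1+\frac{4n}{m^2}+\frac\Gamma2 .$$
Since $\|\bar\mu\|_1\ge1$, it follows that $\langle\mu,y-z\rangle\le\omega$. Applying (3) again, then the AM–GM inequality, and finally (8),
$$z_i\ge y_i-\sqrt{2\omega y_i/\mu_i}\ge(1-\epsilon/2)y_i-\frac{\omega}{\epsilon\mu_i}=(1-\epsilon)u_i+\nu .\qquad∎$$

**Lemma 12.** *Let $E$ be a group, let $\lambda\succ0$, and let $x_\lambda$ maximize $\langle\lambda,\mathbf f\rangle$. For $t>0$,*
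$$\Pr\{f_i(x_\lambda)<y_i(\lambda)-t\}\le e^{-t^2/2s^2}.$$

*Proof.* Call two designs equivalent if their objective vectors agree almost surely. Since $\lambda\succ0$, the maximizers almost surely form a single class. Translations permute the classes transitively. Hence, for any fixed $x_0$, the vector $\mathbf f(x_\lambda)$ has the law of $\mathbf f(x_0)$ conditioned on $x_0$ being a maximizer.

Write $\mathbf f$ as a linear image of a standard Gaussian vector. The conditioning event is a convex set of positive measure. Exponential tilting by $f_i(x_0)$ only shifts the mean of the underlying Gaussian. By (F5), the log-moment generating function of $f_i(x_\lambda)$ therefore has second derivative at most $s^2$. This gives the stated tail bound around the mean.

We may take $x_\lambda$ uniform on $E$, as in Corollary 3(i). Then $\langle\mu,\mathbb E\mathbf f(x_\lambda)\rangle\le h(\mu)$ for all $\mu$, with equality at $\lambda$. So the mean is $\nabla h(\lambda)$. ∎

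*Proof of Theorem 1.* Assume the event of Lemma 9, and put $z(x)=(\mathbf f(x)-\rho\mathbf 1)_+$. For $\mu\succeq0$, let $\mu'$ be its restriction to the support of $z(x)$. Then
$$\langle\mu,z(x)\rangle\le F(\mu')-\rho\|\mu'\|_1\le h(\mu')\le h(\mu),$$
so $z(x)\in K$. By Lemma 10, $\mathbf 1/(2\sqrt n)\in K$. Since $\mathbf f(x)_+\preceq z(x)+\rho\mathbf 1$ and $2\sqrt n\rho\le\epsilon$, we obtain $D\subseteq(1+\epsilon)K$.

We claim that for every $u\in K$ there is $\lambda\in\Lambda_m$ with
$$\mathbf f(x_\lambda)\succeq(1-\epsilon)u+\rho\mathbf 1.\tag{9}$$
The choice of $m$ gives $8n/m^2\le\epsilon^2/(18n^{3/2})$.

In case (a), apply Lemma 11 with $z_\lambda=z(x_\lambda)$ and $\theta=\tau+2\rho$. Here $\omega\le0.18\,\epsilon^2/n^{3/2}$, so $\nu_0>0$. The resulting $z_\lambda$ is strictly positive. Hence $\mathbf f(x_\lambda)=z_\lambda+\rho\mathbf 1$, which proves (9).

In case (b), apply Lemma 11 with $z_\lambda=y(\lambda)$ and $\theta=0$. Here $\nu_0\ge\epsilon/(6\sqrt n)\ge2\rho$. Since $\epsilon\ge s$, we have $m\le13n^{5/4}/s$. Lemma 12, a union bound and (1) then show that
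$$\mathbf f(x_\lambda)\succeq y(\lambda)-\rho\mathbf 1\qquad\text{for all }\lambda\in\Lambda_m,$$
except with probability $\delta/2$. This again proves (9).

Inequality (9) gives $(1-\epsilon)K\subseteq D$. Taking $u=z(x)$ shows that $\hat P$ is an $\epsilon$-cover, and (2) bounds its hypervolume error. The last assertion of the theorem is part of Lemma 10. ∎

*Proof of Corollary 4.* We use Sudakov's inequality (Boucheron et al., 2013): $N$ centered unit-variance Gaussians with pairwise correlations at most $e^{-1/4}$ have expected maximum $\Omega(\sqrt{\log N})$.

(i) For each objective, the Gilbert–Varshamov bound gives $e^{d_0/8}$ settings of its $d_0$ flags at pairwise Hamming distance at least $d_0/4$. So $s=O(d_0^{-1/2})$, while $\kappa=1$. Substituting in (1) gives the claim.

(ii) The subgrid of spacing $l$ gives $s=O((d\log(L/l))^{-1/2})$. Since $\kappa\le2^d$, (1) yields $\rho^2=O(\log\log(L/l)/\log(L/l))$, uniformly in $d$. ∎
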